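\documentclass[amsmath,amsfonts,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{\text{d}}{=}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{The Replica Plaquette Approximation as a Lower Bound on the
Ground State Energy of Planar Spin Glasses with Unimodal Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the zero-field Edwards-Anderson model on the square,
triangular and hexagonal lattices, with independent couplings drawn
from a symmetric unimodal density of finite mean. We prove that the
ground state energy is bounded from below by the paramagnetic plaquette
approximation of the Replica Cluster Variational Method. If the density
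also has a non-negative Fourier transform, the bound holds for every
symmetric trial distribution of the messages with finite mean, like
Guerra's bound in mean-field theory. For Gaussian couplings on the square
lattice this gives $e_0\ge-1.32075$, within $0.5\%$ of the numerical
value. In the Gaussian case the inequality extends to the free energy at
sufficiently low temperature.

The bound holds however the plaquettes are glued together, and it is
attained when they form a regular graph of large girth. Thus the
approximation is the exact solution of a model, and of an extremal
problem. For $\pm1$ couplings a separate argument gives explicit bounds
that lie above the published plaquette estimates on all three lattices.
\end{abstract}

\maketitle

\section{Introduction}

A peculiarity of the replica method is that its free energy has to be
maximized over the order parameter. For mean-field models this rule has
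become a theorem. Guerra \cite{Guerra} showed that every Parisi trial
function gives a lower bound on the free energy of the
Sherrington-Kirkpatrick model, and the result was extended to diluted
models in Refs.~\cite{FL,PT}. These proofs use a convexity that is
available for mean-field and for positive definite Kac interactions
\cite{GT}. It is missing for nearest-neighbor interactions on a fixed
lattice (for the limit of large dimension see Ref.~\cite{largeD}).

Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi \cite{RLMR} brought
replica functionals to finite dimension by combining them with Kikuchi's
Cluster Variational Method (CVM) \cite{Kikuchi}. They solved the
paramagnetic Replica-Symmetric (RS) plaquette approximation of four
two-dimensional Edwards-Anderson (EA) models. In each case the ground
state energy came out slightly below the numerical one. They suggested,
by analogy with the Parisi formula, that good Replica CVM approximations
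approach the true free energy from below. They also recalled that a CVM
approximation need not be a bound of any kind, and need not be exact for
any model. The latter is known as the realizability problem \cite{Pel}.

In this paper we settle both questions for the paramagnetic plaquette
approximation at zero temperature, when the couplings have a symmetric
unimodal density with finite mean. The approximation is a lower bound,
and it is realizable. We do not prove the suggestion of Ref.~\cite{RLMR}
for larger regions or at all temperatures.

Earlier rigorous lower bounds were obtained by cutting the lattice into
cells that are minimized separately, see Wreszinski \cite{Wre} and
references therein. With single plaquettes of the square lattice this
gives $-1.465$ for Gaussian and $-3/2$ for bimodal couplings. For the
bimodal case Ref.~\cite{Wre} also quotes a value $-1.4219$ reported by
Hoever and Zittarz. Cluster bounds derived within the replica formalism
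appear in Ref.~\cite{BPS}. We know of no earlier proof that a
self-consistent CVM solution bounds the energy of the EA model.

Several ingredients are borrowed. Planar ground states are minimal sets
of links pairing the frustrated plaquettes \cite{Toulouse,Bieche}, that
is minimum $T$-joins \cite{EJ}. Their excitations are shortest paths with
signed lengths \cite{Sebo}. The paramagnetic plaquette equations are
Belief Propagation on the dual lattice \cite{dual}. The device of
allowing violated constraints at a price $\theta$ comes from
W\"astlund's work on random matching \cite{Wastlund}. Comparisons between
a graph and a tree are classical in percolation and first-passage
percolation \cite{BS,LPP}, where they rest on a monotonicity that spin
glasses lack. Our main contribution is a comparison of this kind for the
frustrated problem.

In section \ref{plaquette} we recall the approximation and state the
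results. In section \ref{functional} we study the zero temperature
functional. The comparison argument is in section \ref{bound}, and
realizability is proved in section \ref{girth}. In section \ref{lattices}
we return to the two-dimensional lattices. The last section discusses
what remains open.

\section{The Replica-Symmetric plaquette approximation}
\label{plaquette}

\subsection{The variational free energy}

The Hamiltonian is $H=-\sum_{(ij)}J_{ij}\sigma_i\sigma_j$, with $N$ Ising
spins and periodic boundary conditions on a cell whose sides tend to
infinity. The couplings are independent copies of a symmetric variable
$J$, and $\E$ is the average over the disorder. We set
\begin{equation}
e_0=\liminf_{N\to\infty}\frac1N\E\min H\ ,\qquad
f(T)=\liminf_{N\to\infty}\Big(-\frac TN\,\E\ln Z\Big)\ .
\end{equation}
On the triangular, square and hexagonal lattices a plaquette has
$k=3,4,6$ links, and there are $n_k=2/(k-2)$ plaquettes per spin. We call
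$J$ {\it unimodal} if $\E|J|<\infty$ and $J$ has an even density $p$ that
is non-increasing on $(0,\infty)$.

In the paramagnetic RS ansatz the order parameter is the law $Q$ of the
effective coupling $U$ that a plaquette sends to one of its links. A
{\it trial distribution} is any symmetric law $Q$ with $\E|U|<\infty$.
Put $X_i=J_i+U_i$, where all variables are independent and $U_i\sim Q$.
The variational free energy of Ref.~\cite{RLMR}, written for general $k$,
is given by
\begin{equation}
-\beta{\cal F}_T(Q)=\ln2+n_k\,\E\Big[k\ln\cosh\beta X_1
-\frac k2\ln\cosh\beta(J+U_1+U_2)
+\ln\Big(1+\prod_{i=1}^k\tanh\beta X_i\Big)\Big]\ .
\end{equation}
It is a combination of the free energies of one plaquette and of one
link. The plaquette has ground state energy $-\sum_i|X_i|$, increased by
$2\min_i|X_i|$ when it is frustrated, which happens with probability
$1/2$. Therefore
\begin{equation}
|{\cal F}_T(Q)-{\cal E}(Q)|\le C\,T\ ,\qquad
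{\cal E}(Q)=n_k\,\E\Big[\min_{i\le k}|X_i|-k|X_1|
+\frac k2|J+U_1+U_2|\Big]\ ,
\label{EQ}
\end{equation}
where $C$ depends only on $k$. The self-consistency equation at $T=0$ is
\begin{equation}
|U|\eqd\min_{i\le k-1}|J_i+U_i|\ .
\label{fix}
\end{equation}

\subsection{Results}

\begin{theorem}\label{main}
Consider one of the three lattices with unimodal couplings.

(a) Some trial distribution solves eq.~(\ref{fix}), and every such
solution satisfies $e_0\ge{\cal E}(Q)$.

(b) If the Fourier transform of $p$ is non-negative, then
$e_0\ge{\cal E}(Q)$ for every trial distribution $Q$.

(c) If $J$ is Gaussian, there are $\delta,T_0>0$ such that
$e_0\ge{\cal E}(Q)+\delta$ and $f(T)\ge{\cal F}_T(Q)+\delta$ for every
trial distribution $Q$ and every $0<T<T_0$.
\end{theorem}

The proof uses only the fact that each link belongs to two plaquettes.
Let $\Gamma$ be a finite connected graph with $n$ vertices, which play the
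role of plaquettes, and with a coupling $J_e$ on each edge. For a set of
edges $\omega$ let $\partial\omega$ be the set of vertices of odd degree
in $\omega$. The frustrated vertices are $\partial\{e:J_e<0\}$, and the
cost of frustration is
\begin{equation}
\nu(\Gamma)=\min\Big\{\sum_{e\in\omega}|J_e|\ :\
\partial\omega=\partial\{e:J_e<0\}\Big\}\ .
\end{equation}
Then $-\sum_e|J_e|+2\nu(\Gamma)$ is the minimum of $-\sum_eJ_es_e$ over
link variables $s_e=\pm1$ whose product is one on every plaquette. The
variables $s_{ij}=\sigma_i\sigma_j$ obey this constraint. Thus, if
$\Gamma$ is the dual lattice,
\begin{equation}
\min H\ge-\sum_e|J_e|+2\nu(\Gamma)\ .
\label{dualeq}
\end{equation}

\begin{theorem}\label{extremal}
Let $J$ be unimodal and let $k\ge3$ be any integer. There is a trial
distribution $Q_*$ solving eq.~(\ref{fix}) such that, for every sequence
of connected graphs with degrees at most $k$ and $n\to\infty$,
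\begin{equation}
\liminf\frac{2\,\E\nu(\Gamma)}{n}\ \ge\ B_*\equiv
\frac{{\cal E}(Q_*)}{n_k}+\frac k2\,\E|J|\ .
\end{equation}
If the graphs are $k$-regular and their girth tends to infinity, then
$2\E\nu(\Gamma)/n\to B_*$.
\end{theorem}

Bimodal couplings are not covered by these statements. For them we prove
explicit bounds.

\begin{theorem}\label{bimodal}
Let $J=\pm1$ with equal probabilities. Then $e_0\ge-91/64$ on the square
lattice, $e_0\ge-111/64$ on the triangular lattice and
$e_0\ge-5087/4096$ on the hexagonal lattice.
\end{theorem}

The first of these numbers agrees with the value of Hoever and Zittarz,
so we claim no improvement in that case. Table \ref{tab} compares the
bounds with the four estimates of Ref.~\cite{RLMR}.

\begin{table}[htb]
\begin{tabular}{llll}
\hline
Model & Lower bound\quad & Plaquette estimate\quad & Numerical value\\
\hline
Square, Gaussian\quad & $-1.32075$ & $-1.3210(2)$ & $-1.31479(2)$\\
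Square, $\pm1$ & $-1.42188$ & $-1.43404$ & $-1.4019$\\
Triangular, $\pm1$ & $-1.73438$ & $-1.74227$ & $-1.7085(1)$\\
Hexagonal, $\pm1$ & $-1.24195$ & $-1.242187$ & $-1.2403(2)$\\
\hline
\end{tabular}
\caption{Ground state energy per spin. The bounds are those proved here.
The last two columns are as quoted in Ref.~\cite{RLMR}; see also
Ref.~\cite{CHK}.}
\label{tab}
\end{table}

\section{The functional at zero temperature}
\label{functional}

From now until section \ref{secbimodal} the couplings are unimodal. We
describe $Q$ by its tail $F(y)=\Prob(|U|>y)$, $y\ge0$. For $x,y\ge0$ the
derivative of $\Prob(|J+y|>x)$ with respect to $y$ is
\begin{equation}
K(x,y)=p(x-y)-p(x+y)\ .
\end{equation}
This kernel is symmetric, and it is non-negative by unimodality. The tail
of $|J+U|$ is
\begin{equation}
G=G_0+KF\ ,\qquad G_0(x)=\Prob(|J|>x)=1-\int_0^\infty K(x,y)\,dy\ .
\label{G}
\end{equation}
We use eq.~(\ref{G}) to associate a function $G$ with any measurable
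$F:[0,\infty)\to[0,1]$. It is continuous and takes values in $[0,1]$.

For independent symmetric variables $\E|Y+Y'|=\E\max(|Y|,|Y'|)$. Writing
$(\cdot,\cdot)$ for the scalar product on the half-line, we get
$\E|X_1|=\E|J|+\E|U|-(F,G_0)$ and
$\E|J+U_1+U_2|=\E|X_1|+\E|U|-(F,G)$. Subtracting,
\begin{equation}
\E|J+U_1+U_2|=2\E|X_1|-\E|J|-(F,KF)\ .
\label{link}
\end{equation}
Hence
\begin{equation}
{\cal E}(Q)=n_k\Big[{\cal B}_\infty(F)-\frac k2\E|J|\Big]\ ,\qquad
{\cal B}_\theta(F)\equiv\int_0^\theta G^k\,dx-\frac k2(F,KF)\ .
\label{EB}
\end{equation}

For $0\le\theta\le\infty$, a {\it $\theta$-solution} is an integrable
function $F$ with values in $[0,1]$ such that
\begin{equation}
F=G^{k-1}\,\one_{[0,\theta)}\ .
\label{fixtheta}
\end{equation}
The case $\theta=\infty$ is eq.~(\ref{fix}). Since $K\ge0$, the right
hand side increases with $F$ and with $\theta$. For finite $\theta$,
iteration from $F=0$ therefore converges to a $\theta$-solution
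$F_\theta$, which lies below every $\theta'$-solution with
$\theta'\ge\theta$. We call $G_\theta$ the associated function and put
$B(\theta)={\cal B}_\theta(F_\theta)$, so that $B(0)=0$. The iterates and
their limit are tails of variables with $|U|\le\theta$. In particular
\begin{equation}
0\le G_\theta(x)-G_\theta(x+h)\le\rho(h)\equiv
2\sup_a\Prob(a\le J\le a+h)\ ,
\label{modulus}
\end{equation}
and $\rho(h)\to0$ as $h\to0$.

\begin{lemma}\label{trapez}
Let $\theta$ be finite and let $F$ be a $\theta'$-solution with
$\theta\le\theta'\le\infty$. Then
${\cal B}_{\theta'}(F)\le B(\theta)+\int_\theta^{\theta'}G^k\,dx$.
\end{lemma}
\begin{pf}
We have $F\ge F_\theta$ and $G\ge G_\theta$. By the symmetry of $K$,
\[
{\cal B}_{\theta'}(F)-B(\theta)=\int_\theta^{\theta'}G^k
+\int_0^\theta(G^k-G_\theta^k)
-\frac k2\int_0^\infty(F+F_\theta)(G-G_\theta)\ .
\]
The trapezoid rule overestimates the integral of the convex function
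$kz^{k-1}$. Thus on $[0,\theta)$
\[
G^k-G_\theta^k\le\frac k2(G^{k-1}+G_\theta^{k-1})(G-G_\theta)
=\frac k2(F+F_\theta)(G-G_\theta)\ .
\]
The rest of the last integral is non-negative.
\end{pf}

\begin{lemma}\label{max}
If the Fourier transform of $p$ is non-negative and $\theta$ is finite,
then ${\cal B}_\theta(F)\le B(\theta)$ whenever
$0\le F\le\one_{[0,\theta)}$.
\end{lemma}
\begin{pf}
The operator $K$ is convolution with $p$ acting on odd functions, so it
is positive semidefinite. The set of admissible $F$ is weak-$*$ compact
in $L^\infty$. Weak-$*$ convergence of $F$ gives bounded pointwise
convergence of $KF$, so ${\cal B}_\theta$ has a maximizer $F$. Put
$\tilde F=G^{k-1}\one_{[0,\theta)}$. By the convexity of $z^k$,
\[
{\cal B}_\theta(\tilde F)-{\cal B}_\theta(F)\ge
k\big(\tilde F,K(\tilde F-F)\big)
-\frac k2\big[(\tilde F,K\tilde F)-(F,KF)\big]
=\frac k2\big(\tilde F-F,K(\tilde F-F)\big)\ge0\ .
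\]
It follows that $\tilde F$ is a maximizer and that $K\tilde F=KF$. Then
$\tilde F$ is a $\theta$-solution, and lemma \ref{trapez} applies with
$\theta'=\theta$.
\end{pf}

\section{The bound on an arbitrary graph}
\label{bound}

On a tree the messages entering a plaquette are independent, and the
probability that they are all large is a product. We will show that on
any graph this product is a lower bound for the probability of a suitable
event. The event asks for {\it some} configuration that is stable against
a restricted class of moves. It is essential that this configuration need
not be a ground state.

\subsection{Networks}

A {\it network} is a finite multigraph with real weights $w_e$ and three
kinds of vertices:
\begin{itemize}
\item a single {\it ghost} $g$;
\item {\it inner} vertices $v$, each with a prescribed parity
$\tau_v\in\{0,1\}$ and a ghost edge $vg$ of weight $\theta_v\ge0$;
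\item {\it terminals} $u$, each with exactly one edge $e_u$ and a
{\it threshold} $x_u\ge0$.
\end{itemize}
A {\it state} is a set of edges $\eta$ whose degree at each inner vertex
$v$ has parity $\tau_v$. Its weight is $W(\eta)=\sum_{e\in\eta}w_e$. Put
$w_\eta(e)=-w_e$ for $e\in\eta$ and $w_\eta(e)=w_e$ otherwise, and extend
$w_\eta$ additively to paths. All paths are simple. If neither end of a
path $\gamma$ is inner, then $\eta\sd\gamma$ is a state and
\begin{equation}
W(\eta\sd\gamma)-W(\eta)=w_\eta(\gamma)\ .
\end{equation}
The {\it margin} $m_u(\eta)$ is the minimum of $w_\eta(\gamma)$ over the
paths from the terminal $u$ to $g$, or $+\infty$ if there is none. A
state is {\it safe} if $m_u(\eta)\ge x_u$ for all terminals. A network is
safe if it has a safe state.

To {\it open} an inner vertex means to delete it, together with its ghost
edge, and to put a new terminal on each edge end left free. An edge with
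terminals at both ends has no effect on safety, because their margins are
infinite.

\subsection{Opening a plaquette}

\begin{lemma}\label{open}
In a network ${\cal N}$ let a terminal $u$ be joined to an inner vertex
$v$ by an edge of weight zero. Suppose that $x=x_u$ is the largest
threshold and that $x\le\theta_v$. Form ${\cal N}'$ by deleting $u$ and
its edge, opening $v$, and giving threshold $x$ to the new terminals. If
${\cal N}'$ is safe, so is ${\cal N}$.
\end{lemma}
\begin{pf}
Extend a safe state of ${\cal N}'$ to a state $\eta$ of ${\cal N}$,
leaving out $vg$ and using $e_u$ to adjust the parity at $v$. For a state
$\xi$ of ${\cal N}$ define the penalized weight
\[
\tilde W(\xi)=W(\xi)+\sum_j(x-x_j)\,\one[e_j\in\xi\sd\eta]\ ,
\]
where $j$ runs over the terminals of ${\cal N}$. The penalties are
non-negative, and $e_u$ has neither weight nor penalty. Call $\xi$ even
or odd according to the degree of $g$ in $\xi\sd\eta$.

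Let $\xi$ be odd. All inner degrees in $\xi\sd\eta$ are even, so this set
contains a path from $g$ to a terminal. If the path meets $v$, stop it
there and append $e_u$. Call $\gamma$ the resulting path and $j$ its
terminal. Apart from $e_u$, the path $\gamma$ is either the edge $vg$ or
a path of ${\cal N}'$ from $g$ to a terminal of threshold $x_j$. In both
cases $w_\eta(\gamma)\ge x_j$, and so
\[
\tilde W(\xi)-\tilde W(\xi\sd\gamma)=w_\eta(\gamma)+x-x_j\ge x\ .
\]
The state $\xi\sd\gamma$ is even. Thus, if $\eta^*$ minimizes $\tilde W$
among the even states, every odd state has
$\tilde W\ge\tilde W(\eta^*)+x$.

Now let $\gamma$ be any path of ${\cal N}$ from a terminal $j$ to $g$. It
contains no terminal edge other than $e_j$, and $\eta^*\sd\gamma$ is odd.
Therefore
\[
x\le\tilde W(\eta^*\sd\gamma)-\tilde W(\eta^*)
\le w_{\eta^*}(\gamma)+x-x_j\ .
\]
This says that $\eta^*$ is safe.
\end{pf}

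Safety is related to energy as follows. In a network without terminals
fix an inner vertex $v$. For $\tau=0,1$ let $A_\tau$ be the least weight
of a state not containing $vg$ when $\tau_v=\tau$. The least weight of
all states is then $\min(A_\tau,A_{1-\tau}+\theta_v)$.

\begin{lemma}\label{root}
Open $v$ and give threshold $\theta_v$ to the new terminals. If the
resulting network is safe, then $|A_0-A_1|\ge\theta_v$.
\end{lemma}
\begin{pf}
In the original network attach to $v$ a terminal $u$ of threshold
$\theta_v$ by an edge of weight zero. Occupying $e_u$ amounts to changing
$\tau_v$. By lemma \ref{open} there is a safe state $\eta$. If a state
$\xi$ differs from $\eta$ on $e_u$, then $\xi\sd\eta$ contains a path
$\gamma$ from $u$ to $g$, and $W(\xi)\ge W(\xi\sd\gamma)+\theta_v$. So
the two numbers $\min(A_\tau,A_{1-\tau}+\theta_v)$ differ by at least
$\theta_v$. Their difference is $\min(|A_0-A_1|,\theta_v)$.
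\end{pf}

\subsection{Crossing a link}

The next step moves the randomness of a coupling into a threshold. It is
a form of the reflection principle.

\begin{lemma}\label{cross}
Fix a network and a terminal $u$. Let $\phi(a,y)$ be the indicator that
the network is safe when $e_u$ has weight $a$ and $u$ has threshold $y$.
For $x>0$,
\begin{equation}
\E\,\phi(J,x)\ge\int_0^\infty K(x,y)\,\phi(0,y)\,dy
+\int_{-\infty}^\infty p(x+|a|)\,\phi(a,0)\,da\ .
\label{crosseq}
\end{equation}
\end{lemma}
\begin{pf}
The margins of the other terminals do not depend on $a$. Consider the
states that meet the thresholds of those terminals, and put $s=+1$ if
$e_u\notin\eta$ and $s=-1$ otherwise. Let $M_s$ be the largest margin of
$u$, computed at $a=0$, among such states with the given $s$. We set
$M_s=-\infty$ if there is none. Then
\[
\phi(a,y)=1\quad\Longleftrightarrow\quad
y-a\le M_+\ \ \text{or}\ \ y+a\le M_-\ .
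\]
For $(a,y)=(J,x)$ the two events have probabilities
$P_s=\Prob(x-J\le M_s)$. They are opposite half-lines for $J$, so either
they are disjoint or they cover the line. The left hand side of
eq.~(\ref{crosseq}) thus equals $\min(1,P_++P_-)$.

By eq.~(\ref{G}) the right hand side is the mean of $\phi$ under a
probability law for the pair $(a,y)$. Under this law, for either $s$, the
variable $t=y-sa$ has density
\[
K(x,t)\one_{t>0}+p(x+|t|)=p(x-t)\ .
\]
The two events again have probabilities $P_+$ and $P_-$, and their union
has probability at most $\min(1,P_++P_-)$.
\end{pf}

\subsection{The product inequality}

Fix $0<\theta<\infty$. We consider random networks in which all
$\theta_v=\theta$ and each inner vertex has degree at most $k$, not
counting the ghost edge. The parities are arbitrary. Edges between inner
vertices carry independent copies of $J$. Each terminal is attached to an
inner vertex and is of one of three types, to which we assign a
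{\it value} in $[0,1]$:
\begin{itemize}
\item {\it fresh}: its weight is an independent copy of $J$, its
threshold is $x>0$, and its value is $G_\theta(x)$;
\item {\it ready}: its weight is zero, its threshold is $x>0$, and its
value is $F_\theta(x)$;
\item {\it stopped}: its weight is any fixed number, its threshold is
zero, and its value is $1$.
\end{itemize}

\begin{lemma}\label{product}
Such a network is safe with probability at least the product $\Pi$ of the
values of its terminals.
\end{lemma}
\begin{pf}
We use induction on the number of inner vertices and, when this is fixed,
on the number of fresh terminals.

Suppose there is a fresh terminal, with threshold $x$. Apply lemma
\ref{cross} conditionally on all other weights. The terminal is replaced
at random by a ready or a stopped one, and the probability of safety does
not increase. The mean of its new value is
$(KF_\theta)(x)+G_0(x)=G_\theta(x)$. The induction hypothesis gives the
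claim.

Suppose there are ready terminals but no fresh ones. Take one with the
largest threshold $x$. If $x\ge\theta$, then $\Pi=0$. Otherwise apply
lemma \ref{open}, and discard the edges that now have terminals at both
ends. The factor $F_\theta(x)=G_\theta(x)^{k-1}$ is replaced by at most
$k-1$ factors $G_\theta(x)$, and some other factors may disappear. Thus
$\Pi$ does not decrease, and there is one inner vertex less.

Finally, if all terminals are stopped, a state of least weight is safe.
\end{pf}

\subsection{The energy}

Let $\Gamma$ be connected, with degrees at most $k$. Make it a network
without terminals, with weights $J_e$, ghost weights $\theta$, and
independent uniform parities. Define
\begin{equation}
\nu_\theta\equiv\min_\eta W(\eta)-\sum_e\min(J_e,0)
=\min_\omega\Big[\sum_{e\in\omega}|J_e|
+\theta\,|\partial\omega\sd S|\Big]\ .
\label{nutheta}
\end{equation}
Here $\omega=\eta\sd\{e:J_e<0\}$ on the edges of $\Gamma$, and
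$S=\{v:\tau_v=1\}\sd\partial\{e:J_e<0\}$. The set $S$ is uniform and
independent of the $|J_e|$. The frustrated set is also independent of the
$|J_e|$, and it is uniform among the even sets because $\Gamma$ is
connected. We couple the two sets so that they differ by at most one
vertex. This gives
\begin{equation}
\E\nu(\Gamma)\ge\E\nu_\theta-\theta\ .
\label{relax}
\end{equation}

By lemmas \ref{root} and \ref{product}, at each vertex $v$ we have
$|A_0-A_1|\ge\theta$ with probability at least $G_\theta(\theta)^k$. The
numbers $A_0,A_1$ do not depend on $\tau_v$. On that event, for one of
the two values of $\tau_v$, a state of least weight contains $vg$. This
state is almost surely unique, since $J$ has a density and the ghost edges
of a state are determined by its other edges. So it contains on average
at least $nG_\theta(\theta)^k/2$ ghost edges.

Using it as a trial state at the price $\theta-h$, and then lemma
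\ref{trapez} and eq.~(\ref{modulus}), we find
\begin{equation}
\frac2n\,\E(\nu_\theta-\nu_{\theta-h})\ge h\,G_\theta(\theta)^k
\ge B(\theta)-B(\theta-h)-kh\rho(h)\ .
\label{step}
\end{equation}
We sum over a grid of mesh $h\to0$ and use $\nu_0=0$. The result is
\begin{equation}
2\,\E\nu_\theta\ge n\,B(\theta)\ .
\label{lower}
\end{equation}

\section{Graphs of large girth}
\label{girth}

In this section $\Gamma$ runs through connected $k$-regular graphs whose
girth tends to infinity. Such sequences exist for every $k\ge3$
\cite{ES}.

\subsection{Exactness at finite $\theta$}

We show that
\begin{equation}
\lim\frac2n\,\E\nu_\theta=B(\theta)\ .
\label{exact}
\end{equation}
Put $s_e=-1$ on the edges of a state, $s_e=1$ on the others, and
$\epsilon_v=(-1)^{\tau_v}$. Then
\begin{equation}
2\nu_\theta=\min_s{\cal H}+\sum_e|J_e|+n\theta\ ,\qquad
{\cal H}=-\sum_eJ_es_e-\theta\sum_v\epsilon_v\prod_{e\ni v}s_e\ ,
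\label{calH}
\end{equation}
where $e$ runs over the edges of $\Gamma$. Consider the Gibbs measure of
${\cal H}$ at a finite $\beta$. Condition on the variables outside a large
ball, which is a tree. The marginals at its center are computed by the
recursion
\begin{equation}
\tanh\beta U=\epsilon\,\zeta\prod_{i=1}^{k-1}\tanh\beta(J_i+U_i)\ ,\qquad
\zeta=\tanh\beta\theta<1\ .
\label{BP}
\end{equation}
Its output satisfies $|U|\le\theta$. With $t_i=|\tanh\beta(J_i+U_i)|$,
\[
\sum_i\Big|\frac{\partial U}{\partial U_i}\Big|
=\zeta\,\frac{\sum_i(1-t_i^2)\prod_{j\ne i}t_j}{1-\zeta^2\prod_jt_j^2}
\le\zeta\ .
\]
Indeed the numerator is at most $1-\prod_jt_j^2$: for $t_i=e^{-y_i}$ this
is the inequality $\sum_i\sinh y_i\le\sinh\sum_iy_i$.

The recursion is thus a uniform contraction, and the boundary condition
is forgotten. In the limit the messages from distinct branches are
independent, with a symmetric law $Q_\beta$ that is invariant under
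eq.~(\ref{BP}). The marginals around a vertex and on an edge converge to
the Gibbs measures of
\[
h_v=-\sum_{i=1}^k(J_i+U_i)s_i-\theta\epsilon\prod_{i=1}^ks_i\ ,\qquad
h_e=-(J+U_1+U_2)s\ .
\]
The mean of ${\cal H}/n$ converges to the mean of $h_v-\frac k2h_e$,
because the $k$ terms $Us$ in the first cancel on average those in the
second.

A thermal energy exceeds its minimum by at most $1/\beta$ times the
logarithm of the number of configurations. We may therefore replace all
three energies by their minima, with an error $O(1/\beta)$ that depends
only on $k$. We have
\[
\E\min h_v=-k\E|X_1|-\theta+\E\min(\theta,|X_1|,\dots,|X_k|)\ ,\qquad
\E\min h_e=-\E|J+U_1+U_2|\ .
\]
Eqs.~(\ref{link}) and (\ref{calH}) now give
$\limsup2\E\nu_\theta/n\le{\cal B}_\theta(F^\beta)+O(1/\beta)$, where
$F^\beta$ is the tail of $Q_\beta$.

As $\beta\to\infty$ the output of eq.~(\ref{BP}) converges uniformly, in
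absolute value, to $\min(\theta,|X_1|,\dots,|X_{k-1}|)$. The laws
$Q_\beta$ are supported in $[-\theta,\theta]$. Along a subsequence they
converge to a law whose tail $F$ is a $\theta$-solution, and
${\cal B}_\theta(F^\beta)\to{\cal B}_\theta(F)$. Lemma \ref{trapez} gives
${\cal B}_\theta(F)\le B(\theta)$. Together with eq.~(\ref{lower}) this
proves eq.~(\ref{exact}).

\subsection{Removing the cutoff}

We first construct $Q_*$. By eqs.~(\ref{exact}) and (\ref{fixtheta}),
\[
0\le B(\theta)=\frac k2\int_0^\theta G_\theta^{k-1}G_0
-\Big(\frac k2-1\Big)\int_0^\theta G_\theta^k\ ,
\]
and so $\int_0^\theta G_\theta^k\le3\E|J|$. As $\theta\to\infty$ the
functions $F_\theta$ and $G_\theta$ increase to limits $F_*$ and $G_*$.
The function $G_*^k$ is non-increasing and integrable, hence $G_*\le1/2$
beyond some $x_0$. There $F_\theta\le G_\theta/2$. Since
$\int G_\theta\le\E|J|+\int F_\theta$, we obtain
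$\int F_\theta\le2x_0+\E|J|$.

Thus $F_*$ is the tail of a trial distribution $Q_*$ solving
eq.~(\ref{fix}). By monotone convergence and eq.~(\ref{EB}),
\begin{equation}
B(\theta)\to{\cal B}_\infty(F_*)=B_*\ .
\label{Bstar}
\end{equation}
The inequality of theorem \ref{extremal} follows from
eqs.~(\ref{relax}), (\ref{lower}) and (\ref{Bstar}).

For the reverse inequality at large girth, take the minimizer $\omega$ in
eq.~(\ref{nutheta}). The set $D$ on which $\partial\omega$ differs from
the frustrated set is even. Since $\nu_\theta\le\sum_e|J_e|+\theta$, it
satisfies $\E|D|\le kn\E|J|/(2\theta)+2$.

Choose a maximal set $R$ of vertices at mutual distances greater than
$2r$. The balls of radius $r$ around them are disjoint trees, so
$|R|\le n2^{-r}$. Every vertex is within distance $2r$ of $R$. Hence $R$
can be connected by $|R|-1$ paths of length at most $4r+1$, and $D$ lies
in a connected subgraph with at most $(4r+1)|R|+2r|D|$ edges. This
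subgraph contains a set $\omega'$ with $\partial\omega'=D$. Using
$\omega\sd\omega'$ we get, for any $M>0$,
\[
\nu(\Gamma)\le\nu_\theta+M\big[(4r+1)2^{-r}n+2r|D|\big]
+\sum_e|J_e|\one_{|J_e|>M}\ .
\]
We average, divide by $n$, and send $n$, $\theta$, $r$ and $M$ to
infinity in this order. This completes the proof of theorem
\ref{extremal}.

\section{The two-dimensional lattices}
\label{lattices}

\subsection{Unimodal couplings}

Eq.~(\ref{dualeq}) and theorem \ref{extremal} give
$e_0\ge{\cal E}(Q_*)$. If $F$ is the tail of any trial distribution that
solves eq.~(\ref{fix}), lemma \ref{trapez} yields
${\cal B}_\infty(F)\le B(\theta)+\int_\theta^\infty G^k$, which tends to
$B_*$. This proves part (a) of theorem \ref{main}. Under the hypothesis of
part (b), lemma \ref{max} gives for every trial distribution
\[
{\cal B}_\infty(F)=\lim_{\theta\to\infty}
{\cal B}_\theta(F\one_{[0,\theta)})\le B_*\ ,
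\]
which proves (b).

For part (c) we show that a short loop makes the bound strict. Let
$1\le\theta\le2$, and let $v=v_0,v_1,\dots,v_l$ be the plaquettes around
one spin. They form a cycle of $\Gamma$ without chords. Open $v$ with
thresholds $\theta$ and run the random procedure in the proof of lemma
\ref{product}. Crossing a link preserves the mean of $\Pi$, and opening a
vertex does not decrease $\Pi$. The initial probability of safety is at
least the final mean of $\Pi$.

Consider the event that the links $v_0v_1,\dots,v_{l-1}v_l$ produce ready
terminals with thresholds in $[1/4,1/2]$, while all other links crossed
before $v_l$ is opened produce stopped terminals. For Gaussian couplings
$K$ and $G_0$ are positive and continuous at positive arguments. The
probability of the event is therefore bounded below, uniformly in
$\theta$ and $N$.

When $v_l$ is opened the edge $v_lv_0$ is discarded. So $\Pi$ jumps from
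$G_\theta(y)^{k-1}$ to at least $G_\theta(y)^{k-2}$, for some
$y\in[1/4,1/2]$. The number $G_\theta(y)=\Prob(|J+U|>y)$ is bounded away
from $0$ and $1$, because $|U|\le2$. We conclude that for
$1\le\theta\le2$ the factor $G_\theta(\theta)^k$ in eq.~(\ref{step}) can
be replaced by $G_\theta(\theta)^k+c$, with $c>0$.

Therefore $e_0\ge{\cal E}(Q_*)+n_kc\ge{\cal E}(Q)+n_kc$ for every trial
distribution. Since $f(T)\ge e_0-T\ln2$, eq.~(\ref{EQ}) gives part (c)
with $\delta=n_kc/2$.

\subsection{The square lattice with Gaussian couplings}

By part (b) we can obtain a number without solving eq.~(\ref{fix}). Let
$J$ have unit variance and take $U$ Gaussian with variance $q$. Two
integrations by parts give
\[
\int_0^\infty{\rm erfc}^4x\,dx=\frac4{\sqrt\pi}
-\frac{24}\pi\int_0^\infty e^{-2x^2}{\rm erfc}^2x\,dx\ .
\]
The last integral equals $\sqrt{2/\pi}\,\arcsin(1/3)$, by the formula for
a three-dimensional Gaussian orthant. Consequently
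\[
\E\min_{i\le4}|J_i|=\sqrt{\frac2\pi}\,(4-b)\ ,\qquad
b=\frac{24\sqrt2}\pi\arcsin\frac13=3.671528\ldots
\]
and ${\cal E}(Q)=\sqrt{2/\pi}\,\big(2\sqrt{1+2q}-b\sqrt{1+q}\big)$. The
maximum is at $q=(16-b^2)/(2b^2-16)$, and we obtain
\begin{equation}
e_0\ge-\sqrt{\frac{b^2-8}\pi}>-1.32075\ .
\end{equation}

\subsection{Bimodal couplings}
\label{secbimodal}

We now prove theorem \ref{bimodal}. Lemmas \ref{open} and \ref{root} are
deterministic and remain valid. On the dual lattice, with uniform
parities, we use the relaxed cost (\ref{nutheta}) with prices
$\theta_v\in\{1/2,3/2\}$. As in eq.~(\ref{relax}), its mean is at most
$\E\nu(\Gamma)+3/2$. When all prices are $1/2$ the cost is $|S|/2$, whose
mean is $n/4$. We raise the prices to $3/2$ one at a time. The cost never
decreases in this process.

Consider the step at $v$. Open $v$ and give weight zero to its $k$ edges.
Call an occupation pattern of these edges {\it good} if some state with
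this pattern has all $k$ margins at least $1/2$. Let $Y$ be the number of
good patterns. A path to $g$ contains exactly one ghost edge, so all
margins belong to $\mathbb Z+1/2$. A state of least weight then shows that
$Y\ge1$.

Call an edge {\it aligned} if $w_\eta(e)=+1$ when its true coupling is
used. The good patterns do not depend on the couplings at $v$. With
conditional probability $2^{-k}Y$ one of them has all $k$ edges aligned,
and then all margins are at least $3/2$. In this case lemma \ref{root}
gives $|A_0-A_1|\ge3/2$, and for one value of $\tau_v$ the cost grows by
one. Thus
\begin{equation}
\text{mean increase of the cost at }v\ \ge\ 2^{-k-1}\,\E Y\ .
\label{gain}
\end{equation}

Even cycles produce further good patterns. Suppose $\Gamma$ has a cycle
$v,u_1,z_1,u_2,\dots,z_r,u_{r+1}$ in which $v,z_1,\dots,z_r$ are pairwise
non-adjacent and the $z_i$ already have price $3/2$. We claim that, with
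probability at least $2^{-r(k-1)}$, there are two good patterns differing
exactly on $vu_1$ and $vu_{r+1}$.

To see this open the $z_i$ as well, give weight zero to their edges, and
choose a state of least weight by a fixed rule. Paths between terminals
have $w_\eta\ge0$, and paths from a terminal to $g$ have $w_\eta\ge1/2$.
These properties persist if we change the occupation of both cycle edges
at some $u_i$, since their weights vanish. For each $i$ we require that
\begin{itemize}
\item the $k-2$ edges at $z_i$ outside the cycle are aligned;
\item $\tau_{z_i}$ is the parity of the degree of $z_i$, without its
ghost edge, when exactly one of its two cycle edges is not aligned.
\end{itemize}
The chosen state is independent of these couplings and parities, so the
requirements hold with probability $2^{-r(k-1)}$.

Now fix the occupation of $vu_1$ in either way, using the freedom at
$u_1$. Use in turn the freedom at $u_2,\dots,u_{r+1}$ to leave exactly one
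non-aligned edge at $z_1,\dots,z_r$. We obtain two states of the network
in which only $v$ is open. They differ on the whole cycle and contain no
edge $z_ig$.

A path from a terminal to $g$ is cut by the $z_i$ into pieces. The pieces
between terminals contribute at least zero, and so do the two edges at
each passage through a $z_i$. The path ends either with a piece
contributing at least $1/2$, or by entering some $z_i$ and taking its
ghost edge, which contributes at least $-1+3/2$. Both patterns are
therefore good, as claimed.

We order the plaquettes by a generic linear function of their position.
Except for $o(N)$ plaquettes near the border of the periodic cell, the
following cycles are available.

{\it Square lattice.} Two of the four diagonal neighbors of $v$ precede
it. They give two cycles with $r=1$ that use different pairs of edges at
$v$. If both cycles produce a pair of good patterns then $Y\ge3$. Hence
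$\E Y\ge1+2/8$.

{\it Triangular lattice.} The graph $\Gamma$ is hexagonal. Each of the
three hexagons at $v$ has three vertices on the sublattice of $v$. These
triples are translates of one another, with $v$ at a different corner of
each. So $v$ comes last in one of them. This gives a cycle with $r=2$, and
$\E Y\ge1+1/16$.

{\it Hexagonal lattice.} The graph $\Gamma$ is triangular. A second
neighbor that precedes $v$ gives a rhombus with $r=1$, and
$\E Y\ge1+1/32$.

By eqs.~(\ref{dualeq}) and (\ref{gain}),
\begin{equation}
e_0\ge n_k\Big(\frac12+2^{-k}y_k-\frac k2\Big)\ ,\qquad
y_4=\frac54\ ,\quad y_3=\frac{17}{16}\ ,\quad y_6=\frac{33}{32}\ .
\end{equation}
These are the three bounds of theorem \ref{bimodal}.

\section{Discussion}

The averaged CVM equations treat as independent messages that are
correlated on the lattice. For unimodal couplings at zero temperature we
have found the sign of the resulting error. The paramagnetic plaquette
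equations describe exactly a system of plaquettes glued without short
dual loops. No other connected gluing has a lower energy per plaquette in
the thermodynamic limit.

The argument makes no assumption on the number of ground states or on the
decay of correlations in the EA model. Nor does it need the paramagnetic
solution to be stable within the CVM. This matters because a spin-glass
instability of the plaquette approximation on the square lattice was later
found in Ref.~\cite{Dom}.

Several parts of the suggestion of Ref.~\cite{RLMR} remain open. At
positive temperature we have the bound only for Gaussian couplings and
below an unspecified $T_0$. The obstacle is that the plaquette recursion
is no longer a minimum, so that a threshold does not split into equal
thresholds on the incoming links. In dimension three and higher a link
belongs to more than two plaquettes and the excitations are no longer
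paths. For larger CVM regions the messages have several components.
Finally, unimodality enters through the positivity of $K$, and we do not
know whether theorem \ref{main}(a) holds for every symmetric distribution
of the couplings.

\end{document}
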